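\documentclass[11pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=410pt,heightrounded]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ha}{\hat{\mathbf{a}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wid}{wd}

\title[Sharp universal spatiotemporal sampling]{Sharp Sensor and Sample Counts for Universal Sampling on $\Z_d$ and $\Z_d\times\Z_d$ when $d$ Has No Small Prime Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

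\begin{document}

\begin{abstract}
Let $I$ be a finite abelian group and let $\cA_L$ be the class of convolution operators on $\ell^2(I)$ whose largest eigenvalue multiplicity is $L$. Tang showed that on $\Z_d$ the initial state of every system in $\cA_L$ can be recovered from $L$ fixed sensors, using up to $L(d-L+1)$ samples, and that on $\Z_d\times\Z_d$ no $L$ sensors suffice if $1<L\le d$. We sharpen both results. On $\Z_d$, we show that $L$ sensors and at most $(1+\frac12+\dots+\frac1L)d$ samples suffice. This constant is optimal when $L$ and the number of sensors are fixed and the least prime factor of $d$ tends to infinity. On $\Z_d\times\Z_d$, we show that the minimal number of sensors is exactly $L+1$, provided that $L$ is sufficiently large and all prime factors of $d$ are large in terms of $L$. Under the analogous assumptions, the minimum for a group of rank $n\ge2$ lies between $L+n-1$ and $L+2n-3$.
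\end{abstract}

\maketitle

\section{Introduction}

Let $I$ be a nontrivial finite abelian group, and let $\{\mathbf e_i:i\in I\}$ be the standard basis of $\ell^2(I)$. A convolution operator is a map $\bA\mathbf f=\mathbf a*\mathbf f$ with $\mathbf a\in\ell^2(I)$. We write $M_\bA$ for the largest multiplicity of an eigenvalue of $\bA$. For $1\le L\le|I|$, the class $\cA_L$ consists of the convolution operators with $M_\bA=L$.

\begin{definition}
A schedule is a function $\tau:I\to\{0,1,2,\dots\}$. Its sensors are the points of its support, and its number of samples is $\sum_i\tau(i)$. We put
\[
Y(\bA,\tau)=\{\bA^t\mathbf e_i:\ i\in I,\ 0\le t<\tau(i)\}.
\]
A set $\Omega\subset I$ is universal for $\cA_L$ if for every $\bA\in\cA_L$ there is a schedule $\tau$ supported in $\Omega$ such that $Y(\bA,\tau)$ is a frame for $\ell^2(I)$, that is, spans it.
\end{definition}

The frame property says that any state $\mathbf f$ evolving under $\bA^*$ can be recovered by reading the sensor at $i$ at the first $\tau(i)$ times. The class $\cA_L$ is closed under adjoints, so a universal set is a sensor network that serves every system in the class. Such a network has a cost in space and a cost in time.

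\begin{problem}\label{prob}
What is the least cardinality $s(I,L)$ of a universal set for $\cA_L$? How many samples does a schedule with few sensors need in order to give a frame for every $\bA\in\cA_L$?
\end{problem}

The main theorem of Tang \cite{Tang} concerns sets $\Omega\subset\Z_d$ with $|\Omega|=L$. Such a set is universal if and only if it is \emph{full spark}, meaning that the rows of the Fourier matrix indexed by $\Omega$ have no vanishing $L\times L$ minor. In particular $s(\Z_d,L)=L$. In that theorem every sensor is read once for each distinct eigenvalue, which amounts to $L(d-L+1)$ samples in the worst case. Tang also proved that $s(\Z_d\times\Z_d,L)>L$ for $1<L\le d$, and constructed minimal sets in two variables for kernels with prescribed symmetries.

\subsection{Contribution}
Put $H_L=1+\frac12+\dots+\frac1L$.

In one variable, we reduce the number of samples to at most $H_Ld$ without adding sensors, and to exactly $d$ if the eigenvalue multiplicities are known (Theorem \ref{upper}). This holds for consecutive sensors for every $d$, and for every full spark set when $d$ is a prime power. For fixed $L$, no placement of a bounded number of sensors improves the constant $H_L$ as the least prime factor of $d$ tends to infinity (Corollary \ref{harmonic}).

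Our main result is the two variable counterpart of Tang's theorem, with no symmetry assumption. If $L$ exceeds an absolute constant and all prime factors of $d$ are large in terms of $L$, then
\[
s(\Z_d\times\Z_d,L)=L+1
\]
(Theorem \ref{main}). For such a fixed $L$ and a prime $d\to\infty$, almost every choice of $L+1$ sensors works. Thus Chebotar\"ev's theorem, that all minors of a Fourier matrix of prime order are nonzero, survives in two variables for typical rows at the price of one extra row. For groups of rank $n\ge2$ we obtain $L+n-1\le s(I,L)\le L+2n-3$, when $L$ is large in terms of $n$ and the prime factors of $|I|$ are large in terms of $n$ and $L$ (Theorem \ref{general}).

\subsection{Related Work}
The spectral criterion behind Problem \ref{prob} is due to Aldroubi, Cabrelli, Molter and Tang \cite{ACMT}. The periodic results of \cite{Tang} were extended to $\ell^2(\Z)$ in \cite{HNTX}; see \cite{ACKM} for a recent survey. Full spark subsets of $\Z_d$ were characterized for prime powers $d$ in \cite{ACM,OSW}.

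Universal sets are the same as zero-test sets for sums of $L$ characters, in the sense of Dress and Grabmeier \cite{DG}. On $\Z_d^n$, the hyperbolic cross is such a set and has $O(L\log^{n-1}L)$ points; see Sauer \cite{Sauer} and Diederichs, Kolountzakis and Papageorgiou \cite{DKP}. Random sets of size $O(L\log^2L\log|I|)$ \cite{HR} and Morotti's explicit subsets of $\Z_p^n$ of size $O(pL^2n^2)$ \cite{Mor} give, in addition, stable sparse recovery. These results do not need large prime factors, as ours do. For large prime factors a parameter count gives about $(n+1)L$ sensors. The work of this paper lies in removing the factor $n+1$ and then bounding the additive excess.

Several tools are borrowed. The proof of Proposition \ref{criterion} adapts the fibrewise Vandermonde argument behind the hyperbolic cross \cite{DG,Sauer,DKP}. Lemma \ref{crude} is an analytic dimension count of the kind used by Sontag \cite{Sontag}. Lemma \ref{ramsey} uses the classical exchange argument for Monge matrices. The cancellation of roots of unity in Lemma \ref{transfer} is a simple case of a theorem of Mann \cite{Mann}. Reducing a generic uniqueness question to finitely many linear systems is a device also found in discrete tomography \cite{MPS}.

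\subsection{Preliminaries and Notation}
We write $[m]=\{1,\dots,m\}$ and $\omega=e^{2\pi\sqrt{-1}/d}$. For a character $\chi\in\hat I$, put $\ha(\chi)=\sum_i\mathbf a(i)\chi(i)$. The eigenvalues of $\bA$ are the values of $\ha$, their multiplicities are the sizes of its level sets, and every function on $\hat I$ occurs as $\ha$. The Fourier transform of $\bA^t\mathbf e_i$ is $\chi\mapsto\ha(\chi)^t\chi(i)$. Hence $Y(\bA,\tau)$ is a frame if and only if the system
\begin{equation}\label{system}
\sum_{\chi\in\hat I}c(\chi)\,\ha(\chi)^t\chi(i)=0\qquad(i\in I,\ 0\le t<\tau(i))
\end{equation}
has only the solution $c=0$. We denote by $N_k(\bA)$ the number of distinct eigenvalues of multiplicity at least $k$. Then $\sum_kN_k(\bA)=|I|$ and $N_k(\bA)\le|I|/k$.

\begin{definition}
A set $\Omega\subset I$ is $k$-independent if any $k$ or fewer distinct characters are linearly independent as functions on $\Omega$.
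\end{definition}

A $k$-element subset of $\Z_d$ is $k$-independent exactly when it is full spark.

\subsection{Organization}
Section \ref{one} treats schedules on $\Z_d$. Section \ref{two} proves the two variable theorem. Its lemmas are stated in $n$ variables and are applied to other abelian groups in Section \ref{gen}. Section \ref{end} lists what remains open.

\section{Single Variable Case $I=\Z_d$}\label{one}

We begin with a criterion that holds on every finite abelian group. Its second part is essentially contained in \cite{Tang}.

\begin{proposition}\label{criterion}
\leavevmode
\begin{enumerate}
\item If $\{i:\tau(i)\ge N_k(\bA)\}$ is $k$-independent for each $k\le M_\bA$, then $Y(\bA,\tau)$ is a frame.
\item A set is universal for $\cA_L$ if and only if it is $L$-independent.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $c\ne0$ solves \eqref{system}. Call an eigenvalue $\lambda$ active if $c$ does not vanish identically on $\{\ha=\lambda\}$, and put $f_\lambda=\sum_{\ha(\chi)=\lambda}c(\chi)\chi$. Let $k$ be the least multiplicity of an active eigenvalue. Then at most $N_k(\bA)$ eigenvalues are active. If $\tau(i)\ge N_k(\bA)$, the Vandermonde system $\sum_\lambda\lambda^tf_\lambda(i)=0$ gives $f_\lambda(i)=0$ for all active $\lambda$. For an active $\lambda$ of multiplicity $k$, this contradicts $k$-independence.

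(2) If $\Omega$ is $L$-independent, apply (1) with $\tau=|I|$ on $\Omega$. Otherwise some $L$ characters are dependent on $\Omega$. Let $\ha$ have these characters as one level set, all other level sets being singletons. The coefficients of the dependence solve \eqref{system} for every $\tau$ supported in $\Omega$.
\end{proof}

\begin{theorem}\label{upper}
Let $\Omega\subset\Z_d$ have $L$ elements. Assume that $\Omega=\{0,\dots,L-1\}$, or that $d$ is a prime power and $\Omega$ is full spark. Then $\Omega$ has an ordering $i_1,\dots,i_L$ for which the following hold, with $\tau=0$ outside $\Omega$.
\begin{enumerate}
\item If $M_\bA\le L$ and $\tau(i_k)=N_k(\bA)$, then $Y(\bA,\tau)$ is a basis.
\item If $\tau(i_k)=1+\lfloor(d-L)/k\rfloor$, then $Y(\bA,\tau)$ is a frame for every $\bA\in\cA_L$. The number of samples is
\[
S(d,L):=\sum_{k=1}^L\Big(1+\Big\lfloor\frac{d-L}k\Big\rfloor\Big)\le H_Ld.
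\]
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to order $\Omega$ so that every initial segment is full spark. Both parts then follow from Proposition \ref{criterion}, since $\sum_kN_k(\bA)=d$, and since $L+k(N_k(\bA)-1)\le d$ for $\bA\in\cA_L$ and $k\le L$.

For $\{0,\dots,L-1\}$ the natural order works, by the Vandermonde determinant. Now let $d=p^r$. By \cite[Theorem 9]{ACM}, a set is full spark if and only if, for each $j\le r$, its numbers of elements in the residue classes modulo $p^j$ differ by at most one. Choose classes $\Z_d=C_0\supset\dots\supset C_r$, where $C_{j+1}$ is a class modulo $p^{j+1}$ that has the most elements of $\Omega$ among those inside $C_j$.

By induction, $C_j$ has the most elements of $\Omega$ among all classes modulo $p^j$. Indeed, suppose that the counts modulo $p^{j+1}$ take the two values $a$ and $a+1$. Then some class modulo $p^j$, and therefore $C_j$, has more than $pa$ elements, so $C_{j+1}$ has $a+1$. Deleting the element of $C_r$ from $\Omega$ thus leaves a full spark set. Call this element $i_L$ and repeat.
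\end{proof}

For the converse, let $\wid(\Omega)$ be the least integer $w\ge0$ such that $u\Omega\subset b+\{0,\dots,w\}$ for some unit $u\in\Z_d$ and some $b\in\Z_d$. Let $\tau_{(k)}$ be the $k$th largest value of $\tau$, counted with repetition.

\begin{theorem}\label{lower}
Let $\bA_0$ be a convolution operator on $\ell^2(\Z_d)$ and let $\tau$ be supported in $\Omega$. Suppose that $Y(\bA,\tau)$ is a frame for every convolution operator $\bA$ with the same list of multiplicities as $\bA_0$. Then
\[
\tau_{(k)}\ge N_k(\bA_0)-\wid(\Omega)\qquad(1\le k\le M_{\bA_0}).
\]
\end{theorem}

\begin{proof}
Put $N=N_k(\bA_0)$ and $w=\wid(\Omega)$, and suppose that $\tau_{(k)}\le N-w-1$. For $i\in\Omega$ write $ui=b+m_i$ with $0\le m_i\le w$. Identify $\xi\in\Z_d$ with the character $i\mapsto\omega^{\xi i}$.

Since $kN\le d$, the frequencies $u(j+aN)$ with $0\le j<N$ and $0\le a<k$ are distinct. There are $N$ multiplicities of size at least $k$. We can therefore choose $\ha$ with the prescribed multiplicities and with $\ha(u(j+aN))=\omega^j$.

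Choose $0\ne\beta\in\mathbb C^k$ such that $\sum_a\beta_a\omega^{m_iaN}=0$ for each of the at most $k-1$ sensors with $\tau(i)>\tau_{(k)}$. Choose $0\ne\gamma\in\mathbb C^N$ such that $\sum_j\gamma_j\omega^{rj}=0$ for $0\le r\le N-2$. Set $c(u(j+aN))=\beta_a\gamma_j\omega^{-b(j+aN)}$, and $c=0$ elsewhere. The left side of \eqref{system} becomes
\[
\Big(\sum_a\beta_a\omega^{m_iaN}\Big)\Big(\sum_j\gamma_j\omega^{(m_i+t)j}\Big).
\]
If $\tau(i)>\tau_{(k)}$, the first factor vanishes. Otherwise $m_i+t\le N-2$ and the second factor vanishes. So $Y(\bA,\tau)$ is not a frame, a contradiction.
\end{proof}

\begin{corollary}\label{harmonic}
Suppose that $Y(\bA,\tau)$ is a frame for $\ell^2(\Z_d)$ for all $\bA\in\cA_L$.
\begin{enumerate}
\item If $\tau$ is supported in $\{0,\dots,L-1\}$, it has at least $S(d,L)-L(L-1)$ samples.
\item If $\tau$ has at most $m$ sensors and all prime factors of $d$ exceed $Q^m$, where $Q$ is a positive integer, it has at least $S(d,L)-2Ld/Q$ samples.
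\end{enumerate}
Hence, for fixed $m\ge L$, the least number of samples of such a schedule with at most $m$ sensors is $(H_L+o(1))d$ as the least prime factor of $d$ tends to infinity.
\end{corollary}

\begin{proof}
For each $k\le L$ some $\bA_0\in\cA_L$ has $N_k(\bA_0)=1+\lfloor(d-L)/k\rfloor$. Summing Theorem \ref{lower} over $k$ gives at least $S(d,L)-L\wid(\Omega)$ samples, where $\Omega$ is the support of $\tau$. This proves (1). For (2), Dirichlet's approximation theorem gives $1\le u\le Q^m$ such that $ui/d$ is within $1/Q$ of an integer for all $i\in\Omega$. This $u$ is a unit, so $\wid(\Omega)\le2d/Q$. The matching upper bound is Theorem \ref{upper}.
\end{proof}

\section{Two Variable Case $I=\Z_d\times\Z_d$}\label{two}

\begin{theorem}\label{main}
There is an absolute constant $L_0$ such that every $L\ge L_0$ admits a number $p_0(L)$ with the following property. If all prime factors of $d$ exceed $p_0(L)$, then
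\[
s(\Z_d\times\Z_d,L)=L+1.
\]
One set of $L+1$ points of $\Z^2$ is universal modulo all such $d$. If $d$ is prime, the proportion of $(L+1)$-tuples in $\Z_d\times\Z_d$ that are not universal is $O_L(1/d)$.
\end{theorem}

When $d$ has only large prime factors, a minor of the character table can vanish only by pairwise cancellation of its terms. Such a cancellation is a system of linear conditions on the exponents, and the same conditions make a matrix of real exponentials singular. We therefore study real matrices first. Throughout this section $n\ge2$ is fixed, and $W=(w_1,\dots,w_m)$ ranges over $(\R^n)^m$.

\begin{definition}
An $m\times L$ family is a linear subspace $V\subset\R^{m\times L}$ such that
\begin{enumerate}
\item $V$ contains every matrix that is constant along each row;
\item there are pairwise distinct polynomial maps $\xi_1,\dots,\xi_L:(\R^n)^m\to\R^n$ with $(w_i\cdot\xi_j(W))_{i,j}\in V$ for all $W$.
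\end{enumerate}
For $F\subset[m]$ and $C\subset[L]$, let $\rk(F,C)$ be the largest rank of $(e^{X_{ij}})_{i\in F,j\in C}$ over $X\in V$. The family is deficient if $\rk([m],[L])<L$. Let $\mu(m)$ be the least $L$ for which a deficient $m\times L$ family exists.
\end{definition}

The $w_i$ play the role of sensors. The frequencies $\xi_j$ may depend on all of them, and this is the source of the difficulty. Clearly $2\le\mu(m)\le m+1$. Our aim is the following estimate.

\begin{proposition}\label{key}
For all sufficiently large $m$, depending on $n$, we have $\mu(m)\ge m-2n+4$.
\end{proposition}

The restriction of a family to nonempty sets of rows and columns is again a family. To see this, freeze the discarded $w_i$ at their values in a point $W$ where the $\xi_j(W)$ are distinct. Restricting to $\rk(F,C)+1$ columns, we get for $F\ne\emptyset$
\begin{equation}\label{restrict}
\rk(F,C)<|C|\quad\Longrightarrow\quad\rk(F,C)\ge\mu(|F|)-1 .
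\end{equation}

We need two preliminary rank estimates.

\begin{lemma}\label{crude}
We have $\mu(m)\ge m/(n+1)$. Consequently, $\rk(F,C)<|C|$ implies $|F|\le(n+1)|C|$.
\end{lemma}

\begin{proof}
Let $\Theta\subset\R^{(n+1)L}$ be the open set of all $\theta=(x_1,\dots,x_L,c)$ with distinct $x_j\in\R^n$ and $0\ne c\in\R^L$. For $\theta\in\Theta$, the analytic function $G(\theta,w)=\sum_jc_je^{w\cdot x_j}$ of $w$ is not identically zero. If a deficient $m\times L$ family exists, then every $W$ in a nonempty open set admits $\theta$ with $G(\theta,w_i)=0$ for all $i$. Each of these zeros has finite order, so there are multi-indices $\alpha_i$ with
\[
\partial_w^{\alpha_i}G(\theta,w_i)=0,\qquad\nabla_w\partial_w^{\alpha_i}G(\theta,w_i)\ne0\qquad(i\in[m]).
\]
For fixed $\alpha_1,\dots,\alpha_m$, these conditions define a smooth manifold of pairs $(\theta,W)$ of dimension $(n+1)L+nm-m$. The projections of these countably many manifolds cover a set of positive measure in $\R^{nm}$. Hence $(n+1)L\ge m$. The second statement follows from \eqref{restrict}.
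\end{proof}

\begin{lemma}\label{ramsey}
For each $b\ge1$ there is a number $R(b)$ such that, in every family, $|F|=b$ and $|C|\ge R(b)$ imply $\rk(F,C)\ge b-n+1$.
\end{lemma}

\begin{proof}
Choose $W$ so that the points $x_j=\xi_j(W)$ are distinct and, for every forest on $F$ with $n$ edges, the differences $w_i-w_{i'}$ along the edges are linearly independent. This only requires avoiding the zeros of finitely many nonzero polynomials.

Color each pair $j<k$ in $C$ by the list of signs in $\{-,0,+\}$ of $(w_i-w_{i'})\cdot(x_k-x_j)$, for $i,i'\in F$. By Ramsey's theorem, if $|C|$ is large in terms of $b$, there are $j_1<\dots<j_{b+1}$ all of whose pairs have the same color. Put $u=x_{j_2}-x_{j_1}\ne0$. The numbers $w_i\cdot u$, $i\in F$, take $h\ge b-n+1$ distinct values, since otherwise a forest with $n$ edges would have all its differences orthogonal to $u$. Choose rows $i_1,\dots,i_h$ along which these values strictly increase. Then
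\[
(w_{i_{a'}}-w_{i_a})\cdot(x_{j_{k'}}-x_{j_k})>0\qquad(a<a',\ k<k').
\]
Exchanging an inverted pair of a permutation $\sigma$ of $[h]$ therefore strictly increases $\sum_aw_{i_a}\cdot x_{j_{\sigma(a)}}$, so the identity is the only maximizer. Thus $\det(\exp(z\,w_{i_a}\cdot x_{j_k}))_{a,k\le h}\ne0$ for large $z$. The matrix $(z\,w_i\cdot x_j)$ belongs to $V$, so $\rk(F,C)\ge h$.
\end{proof}

For the next three lemmas, fix a deficient $m\times L$ family $V$ with $L=\mu(m)$. By minimality, $\rk([m],C)=|C|$ for every proper subset $C$ of $[L]$. A column dependence gives a vanishing sum in each row, and we now break these sums into as many vanishing subsums as possible.

For $D\subset[L]$, let $y_{i,D}(X)\in\R^L$ have entries $e^{X_{ij}}$ for $j\in D$ and $0$ elsewhere. A \emph{splitting} is a list of partitions $P_1,\dots,P_m$ of $[L]$ such that, for every $X\in V$, the vectors $y_{i,D}(X)$ with $i\in[m]$ and $D\in P_i$ fail to span $\R^L$. The trivial partitions form a splitting. \emph{We fix a splitting with the largest total number of blocks.} For $F\subset[m]$ put
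\begin{gather*}
E_F(X)=\operatorname{span}\{y_{i,D}(X):i\in F,\ D\in P_i\},\\
\rho(F)=\max_{X\in V}\dim E_F(X),\qquad g(F)=\rho(F)-|F|.
\end{gather*}
Call $X$ \emph{generic} if all the maxima $\rho(F)$ and $\rk(F,C)$ are attained at $X$. Generic points are dense in $V$, because minors are analytic. For generic $X$ we have $E_{[m]}(X)=c^\perp$ for a vector $c=c(X)$, and by the minimality of $L$ no coordinate of $c$ is zero.

We use the following terms.
\begin{itemize}
\item Row $i$ is \emph{split} if $P_i$ has at least two blocks. The set of split rows is $B$.
\item A set $J$ of rows is \emph{removable} if $\rho([m]\setminus J)=L-1$. Subsets of removable sets are removable.
\item The \emph{components} of $J$ are the classes of the equivalence relation on $[L]$ generated by the blocks of the $P_i$, $i\in J$. If there is just one, $J$ is \emph{connected}.
\item A \emph{cut} is a nonempty proper subset $D$ of $[L]$. Row $i$ \emph{crosses} $D$ if a block of $P_i$ meets both $D$ and $[L]\setminus D$.
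\end{itemize}

The next lemma is the central step. It is proved by sending $n$ groups of sensors to infinity in independent directions.

\begin{lemma}\label{packing}
There are no $n$ pairwise disjoint connected sets of rows whose union is removable. Moreover,
\begin{equation}\label{gB}
g(B)\le L-m+n-2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $J_1,\dots,J_n$ are such sets, with union $J$. Let $v_i$ be the $l$th coordinate vector of $\R^n$ for $i\in J_l$, and let $v_i=0$ for $i\notin J$. Choose $W$ with distinct $\xi_j(W)$, and put
\[
W(z)=(w_i+zv_i)_i,\qquad\eta_j(z)=\xi_j(W(z))-\xi_1(W(z)).
\]
Let $\delta$ be the largest degree of the polynomials $\eta_j$, and let $t_j\in\R^n$ be the coefficient of $z^\delta$ in $\eta_j$. Then $t_1=0$, but not all $t_j$ vanish. The matrix $((w_i+zv_i)\cdot\eta_j(z))$ lies in $V$ for all $z$. Hence so does its coefficient of $z^{\delta+1}$, which is
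\[
T=(v_i\cdot t_j)_{i,j}.
\]
The rows of $T$ outside $J$ are zero.

Let $X$ be generic and $c=c(X)$. For each real $z$, the proper subspace $E_{[m]}(X+zT)$ contains $E_{[m]\setminus J}(X)=c^\perp$, and so equals it. Thus
\[
\sum_{j\in D}c_je^{X_{ij}}e^{zT_{ij}}=0\qquad(i\in[m],\ D\in P_i,\ z\in\R).
\]
Distinct exponentials in $z$ are linearly independent. So $c$ is orthogonal to $y_{i,D'}(X)$ for every level set $D'$ of $j\mapsto T_{ij}$ on $D$. After we refine each $P_i$ by these level sets, the resulting vectors still fail to span $\R^L$ for generic $X$, and by continuity for all $X$. By the maximality of the splitting, $j\mapsto T_{ij}$ is constant on each block of $P_i$.

Since $J_l$ is connected, the $l$th coordinate of $t_j$ does not depend on $j$. This holds for every $l$, so all $t_j$ equal $t_1=0$, a contradiction.

To prove \eqref{gB}, add rows to $B$ one at a time, each increasing $\rho$, until $\rho=L-1$. At most $L-1-\rho(B)$ rows are added. The unused rows form a removable set of size at least $m-L+1+g(B)$. None of them is split, so each is a connected set by itself. Hence there are at most $n-1$ of them.
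\end{proof}

If $m$ is too large, \eqref{gB} makes $g(B)$ negative. In the opposite direction, we can bound $g$ from below on sets that are very small compared with $L$.

\begin{lemma}\label{small}
Let $F\subset B$ have $b\ge1$ elements, and suppose that $L\ge2^bR(b)$. Then there is an integer $r\ge1$ with
\[
g(F)\ge r-n+1\qquad\text{and}\qquad b\le2^{r+1}(n+1)(r+1).
\]
\end{lemma}

\begin{proof}
Choose one block of $P_i$ for each $i\in F$. These blocks and their complements divide $[L]$ into at most $2^b$ cells, so some cell $C$ has at least $R(b)$ elements. Let $D_i$ be the chosen block or its complement, whichever is disjoint from $C$. It is a nonempty union of blocks of $P_i$.

Fix a generic $X$. The nonzero vectors $z_i=y_{i,D_i}(X)$, $i\in F$, span a subspace $Z\subset E_F(X)$ of some dimension $r\ge1$. The restriction map $E_F(X)\to\R^C$ kills $Z$ and has rank at least $\rk(F,C)\ge b-n+1$. This gives the first inequality.

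Choose a set $U_0$ of $r$ coordinates such that restriction to $U_0$ is injective on $Z$. There are $F'\subset F$ with $|F'|\ge2^{-r}b$ and a nonempty $U\subset U_0$ such that $D_i\cap U_0=U$ for all $i\in F'$. Restriction to $U$ is injective on $Z'=\operatorname{span}\{z_i:i\in F'\}$.

If $D_i=U$ for all $i\in F'$, then $c(X)|_U$ shows that $\rk(F',U)<|U|$. Lemma \ref{crude} gives $|F'|\le(n+1)r$.

Otherwise choose $j\notin U$ that belongs to $D_i$ for some $i\in F'$. There is $\beta\in\R^U$ with $z(j)=\sum_{k\in U}\beta_kz(k)$ for all $z\in Z'$, and $\beta\ne0$ by the choice of $j$. On the rows $i\in F'$ with $j\notin D_i$, this is a dependence among the columns $U$ of $(e^{X_{ik}})$. On the other rows of $F'$, it is a dependence among the columns $U\cup\{j\}$. Applying Lemma \ref{crude} to both sets of rows gives $|F'|\le2(n+1)(r+1)$. The second inequality follows in either case.
\end{proof}

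It remains to pass from $B$ to a small subset without increasing $g$ by much.

\begin{lemma}\label{chain}
If $B\ne\emptyset$, there is a chain $B=F_0\supset F_1\supset\dots\supset F_h\ne\emptyset$, with one row deleted at each step, such that $\rho_*=\rho(F_h)$ satisfies
\begin{enumerate}
\item $g(F_k)\le g(B)+n(1+6\ln\rho_*)$ for $0\le k\le h$;
\item $\rho_*\ge2\mu(b)-2$ for some integer $b>\frac23|F_h|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $F=B$, and stop as soon as some cut is crossed by fewer than $|F|/3$ rows of $F$. This happens at the latest when $|F|=1$, since a split row does not cross its own blocks. Until then, delete one row at a time as follows.

If some $i\in F$ has $\rho(F\setminus\{i\})<\rho(F)$, \emph{discard} it. This does not increase $g(F)$.

Otherwise \emph{select} a row of $F$ and move it from $F$ to a group. This increases $g(F)$ by one. If no group is open, open one with a row of $F$ that has the fewest blocks. If a group is open and has $q\ge2$ components, each component is crossed by at least $|F|/3$ rows of $F$. So some row of $F$ crosses at least $q/3$ components, and we add that row to the group. Every component it crosses merges with another such component, which leaves at most $5q/6$ components. A group is closed once it is connected.

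At every stage, the set $J$ of rows selected so far is removable. Indeed, for generic $X$, selecting a row does not change $E_F(X)$. Going backwards through the deletions, we find that $E_B(X)=E_{B\setminus J}(X)$. By Lemma \ref{packing}, we never close $n$ groups, so at most $n$ are opened.

Suppose that the first row of a group has $t$ blocks. Then the group has at most $1+\ln t/\ln(6/5)\le1+6\ln t$ rows. Every row of the final set $F_h$ has at least $t$ blocks, and the vectors belonging to one row have disjoint supports. Hence $t\le\rho_*$, and (1) follows.

At the end, there are a cut $D$ and a set $F'\subset F_h$ of $b>\frac23|F_h|$ rows that do not cross it. Put $D^c=[L]\setminus D$. For $i\in F'$ and generic $X$, both $y_{i,D}(X)$ and $y_{i,D^c}(X)$ lie in $E_{F_h}(X)\subset c^\perp$. Since $c$ has no zero coordinate, $\rk(F',D)<|D|$ and $\rk(F',D^c)<|D^c|$. By \eqref{restrict},
\[
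\rho_*\ge\rk(F',D)+\rk(F',D^c)\ge2\mu(b)-2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Let $\alpha=\liminf_{m\to\infty}\mu(m)/m$. By Lemma \ref{crude}, $0<\alpha\le1$. There is a constant $K_1$, depending only on $n$, such that $2\mu(b)-2\ge\frac95\alpha b-K_1$ for all $b\ge1$. In the notation of Lemma \ref{chain}, with $f=|F_h|$, we thus have
\begin{equation}\label{growth}
\rho_*\ge\tfrac65\alpha f-K_1 .
\end{equation}

\emph{Step 1: $\alpha=1$.} Suppose that $\alpha<1$, and let $m\to\infty$ along a sequence on which $L=\mu(m)=\alpha m+o(m)$. By \eqref{gB}, $g(B)\le-(1-\alpha)m+o(m)$. In particular $B\ne\emptyset$ for large $m$. Since $\rho_*<L$, Lemma \ref{chain}(1) gives
\[
0\le\rho_*\le f-(1-\alpha)m+o(m)\le\alpha f+o(m),
\]
where the last step uses $f\le m$. The first two inequalities give $f\ge(1-\alpha)m-o(m)$. On the other hand, comparison with \eqref{growth} gives $f=o(m)$. This is a contradiction.

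\emph{Step 2: the additive constant.} Suppose that $L=\mu(m)\le m-2n+3$. By \eqref{gB},
\begin{equation}\label{negative}
g(B)\le1-n<0,
\end{equation}
so $B\ne\emptyset$. By Step 1, \eqref{growth} and Lemma \ref{chain}(1),
\[
\rho_*\le f+n(1+6\ln\rho_*)\le\tfrac56(\rho_*+K_1)+n(1+6\ln\rho_*).
\]
Hence $\rho_*$ is bounded in terms of $n$. So there is a positive integer $K$, depending only on $n$, with $f\le K$ and $g(F_k)\le K$ for all $k$.

Put $N=2^{K+n}(n+1)(K+n)+1$. By Lemma \ref{crude}, if $m$ is large enough in terms of $n$, then $L\ge2^bR(b)$ for all $b\le N$. If $|B|\le N$, Lemma \ref{small} gives $g(B)\ge2-n$, contrary to \eqref{negative}. If $|B|>N$, then some $F_k$ has exactly $N$ elements, because $f\le K<N$. For this set the integer $r$ of Lemma \ref{small} is at least $K+n$. Thus $g(F_k)\ge K+1$, again a contradiction.
\end{proof}

We now return to finite groups.

\begin{lemma}\label{transfer}
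Suppose that $\mu(m)>L$. There is a nonzero integer polynomial $\Phi$ in $nm$ variables with the following property. If $W\in(\Z^n)^m$, all prime factors of $d$ exceed $L!$, and $\gcd(\Phi(W),d)=1$, then $\{w_1,\dots,w_m\}$ is $L$-independent in $\Z_d^n$.
\end{lemma}

\begin{proof}
We may assume $L\ge2$. Note that $m\ge L$. To two injections $\sigma,\sigma':[L]\to[m]$ with the same image, associate the equation
\begin{equation}\label{linear}
\sum_{j=1}^L(w_{\sigma(j)}-w_{\sigma'(j)})\cdot x_j=0
\end{equation}
in the $nL$ coordinates of $x_1,\dots,x_L$. Regard the coordinates of $W$ as indeterminates, and let $\Phi$ be the product of all nonzero minors of the coefficient matrix of all these equations.

Let $W^0$ and $d$ satisfy the hypotheses. Suppose that $(\omega^{w^0_i\cdot x^0_j})$ has rank less than $L$ for some distinct $x_1^0,\dots,x_L^0\in\Z_d^n$. Expanding any $L\times L$ minor gives
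\[
\sum_{\sigma\text{ even}}\omega^{h(\sigma)}=\sum_{\sigma\text{ odd}}\omega^{h(\sigma)},\qquad h(\sigma)=\sum_jw^0_{\sigma(j)}\cdot x^0_j,
\]
where $\sigma$ runs over the bijections from $[L]$ to the rows of the minor. Every $k\le L!/2$ is coprime to $d$, so we may apply the Galois automorphism $\omega\mapsto\omega^k$. The two lists of $L!/2$ roots of unity thus have the same first $L!/2$ power sums, and by Newton's identities they agree up to order. In every minor we can therefore match the even $\sigma$ with the odd $\sigma'$ so that $(W^0,x^0)$ satisfies \eqref{linear} modulo $d$. Let $\mathcal S$ be the system of the equations \eqref{linear} for all matched pairs.

Let $V$ consist of the real matrices with $\sum_jX_{\sigma(j),j}=\sum_jX_{\sigma'(j),j}$ for all matched pairs. It contains the matrices that are constant along each row, and all $L\times L$ minors of $(e^{X_{ij}})$ vanish on $V$. Suppose that $\mathcal S$ had a solution over the field $\mathbb Q(W)$ with distinct $x_j$. After clearing denominators, it would make $V$ a deficient $m\times L$ family, contrary to $\mu(m)>L$.

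A vector space over an infinite field is not a finite union of proper subspaces. So there are $j\ne k$ such that $x_j=x_k$ on all solutions over $\mathbb Q(W)$. Each coordinate of $x_j-x_k$ is then a $\mathbb Q(W)$-linear combination of the forms in $\mathcal S$. Let $\Delta$ be a nonzero minor of $\mathcal S$ of maximal size. By Cramer's rule, each coordinate of $\Delta\cdot(x_j-x_k)$ is a $\Z[W]$-linear combination of these forms. Hence $\Delta(W^0)(x_j^0-x_k^0)=0$ in $\Z_d^n$. Since $\Delta$ divides $\Phi$, the number $\Delta(W^0)$ is a unit modulo $d$. So $x_j^0=x_k^0$, a contradiction.
\end{proof}

The lower bound extends the argument in \cite{Tang}.

\begin{lemma}\label{hyperplane}
Suppose that $I$ has $\Z_p^n$ as a quotient, where $p$ is prime and $2\le L\le p$. Then $s(I,L)\ge L+n-1$.
\end{lemma}

\begin{proof}
Let $|\Omega|\le L+n-2$. Any $n$ points of $\Z_p^n$ lie on an affine hyperplane. So some surjective homomorphism $\varphi:I\to\Z_p$ takes at most $L-1$ values on $\Omega$. Any $L$ of the $p$ characters that factor through $\varphi$ are dependent on $\Omega$.
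\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $n=2$. By Proposition \ref{key}, there is $L_0\ge2$ such that $\mu(L+1)>L$ for $L\ge L_0$. Let $\Phi$ be given by Lemma \ref{transfer} with $m=L+1$. Choose an integer point $W$ with $\Phi(W)\ne0$, and put $p_0(L)=\max(L!,|\Phi(W)|)$. If all prime factors of $d$ exceed $p_0(L)$, then $W$ is universal modulo $d$ by Lemma \ref{transfer} and Proposition \ref{criterion}. By Lemma \ref{hyperplane}, no set with fewer than $L+1$ points is universal. If $d$ is prime, then $\Phi$ is a nonzero polynomial modulo $d$. By the Schwartz--Zippel lemma it vanishes on a proportion at most $(\deg\Phi)/d$ of all tuples.
\end{proof}

A set of Fourier coefficients determines all $k$-sparse signals exactly when it is $2k$-independent. We obtain the following consequence for sparse recovery.

\begin{corollary}
If $2k\ge L_0$ and all prime factors of $d$ exceed $p_0(2k)$, then the least number of fixed Fourier coefficients that distinguish all $k$-sparse complex signals on $\Z_d\times\Z_d$ is $2k+1$.
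\end{corollary}

\begin{remark}
The sensors can be written down. Each minor used in Lemma \ref{transfer} has degree at most $nL$, and the absolute values of its coefficients sum to at most $(2nL)^{nL}$. So $\Phi(W)\ne0$ when the coordinates of $W$ are the numbers $q^{(nL+1)^k}$, $0\le k<nm$, with $q=(2nL)^{nL}+1$.
\end{remark}

\begin{remark}
Some condition on the prime factors is necessary. Suppose that a prime $p\mid d$ satisfies $L\le p<\binom{L+1}2-1$. The plane $\Z_p^2$ has only $p+1$ directions, so among any $L+1$ sensors two different pairs have parallel differences modulo $p$. Some surjection onto $\Z_p$ then takes at most $L-1$ values on the sensors, and $s(\Z_d\times\Z_d,L)\ge L+2$.
\end{remark}

\section{General Case}\label{gen}

The rank of a finite abelian group is its least number of generators. Combining the two preceding sections controls sensors and samples at the same time.

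\begin{theorem}\label{general}
For each $n\ge2$ there are constants $L_0(n)$ and $K(n)$, and for each $L\ge1$ a number $p_0(n,L)$, with the following properties. Let $I$ have rank $n$, and suppose that all prime factors of $|I|$ exceed $p_0(n,L)$.
\begin{enumerate}
\item If $L\ge L_0(n)$, then $L+n-1\le s(I,L)\le L+2n-3$.
\item For every $L$, there is a schedule $\tau$ with at most $L+K(n)$ sensors and at most $(H_L+K(n))|I|$ samples such that $Y(\bA,\tau)$ is a frame whenever $M_\bA\le L$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{key}, we can choose $L_0(n)\ge2$ so that the numbers
\[
m_k=\max(k,L_0(n))+2n-3
\]
satisfy $\mu(m_k)>k$ for all $k\ge1$. Let $\Phi_k$ be the polynomial of Lemma \ref{transfer} for the pair $(m_k,k)$. Choose $W\in(\Z^n)^{m_L}$ with $\Phi_k(w_1,\dots,w_{m_k})\ne0$ for all $k\le L$. Let $p_0(n,L)$ exceed $L!$ and the absolute values of these integers.

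If $d$ is the exponent of $I$, there is a surjection $\Z_d^n\to I$, and distinct characters of $I$ pull back to distinct characters. The image $\Omega_k$ of $\{w_1,\dots,w_{m_k}\}$ in $I$ is therefore $k$-independent. The case $k=L$ gives the upper bound in (1). Since $I$ has rank $n$, it maps onto $\Z_p^n$ for some prime $p$ dividing $|I|$. Lemma \ref{hyperplane} gives the lower bound.

For (2), put $\Omega_0=\emptyset$. Let $\tau=\lfloor|I|/k\rfloor$ on $\Omega_k\setminus\Omega_{k-1}$, and let $\tau=0$ outside $\Omega_L$. Then $\tau\ge N_k(\bA)$ on $\Omega_k$, so Proposition \ref{criterion} applies. We have $|\Omega_1|\le m_1$, and $|\Omega_k\setminus\Omega_{k-1}|\le1$ for $k\ge2$. Both counts follow with $K(n)=m_1$.
\end{proof}

\begin{remark}
Part (1) can fail for small $L$. Any $3n$ points of $\Z_p^n$ lie on three affine hyperplanes, and each hyperplane is the zero set of a combination of two characters. For $p>3$, the product of these three functions is a nonzero combination of at most eight characters. Thus $s(\Z_p^n,8)\ge3n+1$, which exceeds $8+2n-3$ when $n\ge5$.
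\end{remark}

\section{Concluding Remarks}\label{end}

When $d$ has no small prime factors, we have found the asymptotically optimal number of samples for a bounded number of sensors on $\Z_d$, and the exact number of sensors on $\Z_d\times\Z_d$ for large $L$. Several questions remain. We have not computed $L_0$, and we do not know whether Theorem \ref{main} holds for all $L\ge2$. In rank $n\ge3$ our bounds differ by $n-2$, and we expect the lower one to be correct for large $L$. The threshold $p_0(L)$ given by the proof is very large, while the obstruction in Section \ref{two} involves only primes of size $O(L^2)$. Finally, our results concern the frame property, and we have not estimated the frame bounds.

\end{document}
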